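# The Optimal Dimension Dependence of Low-rank Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear bandit, the learner pulls a pair of arms and receives a noisy bilinear function of their features, given by an unknown $d_1\times d_2$ matrix of rank $r$. With $d=\max\{d_1,d_2\}$ and horizon $T$, Jun et al. (2019) obtained regret $\tilde O(d^{3/2}\sqrt{rT})$. For arbitrary arm sets, the best bounds since then are $\tilde O(d^{3/2}\sqrt T)$ and $\Omega(d\sqrt T)$. We show that the correct exponent of $d$ is $5/4$. Under the assumptions of Jun et al., a new two-stage algorithm has regret with leading term $\tilde O(r^{3/2}d^{5/4}\sqrt T)$. In rank one, the rate $d^{5/4}\sqrt T$ needs no conditioning assumption. We also construct arm sets on which every algorithm has regret $\Omega(d^{5/4}\sqrt T/\log T)$.

## 1 Introduction

A laboratory that screens compounds against targets tries one pair at a time and sees one noisy number per trial. So does a platform that combines a headline with an image. In both cases the items come from fixed catalogues, and the learner cannot manufacture whichever feature vector would be most informative.

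Jun et al. (2019) modeled such problems as bilinear bandits. In round $t$ the learner picks $x_t\in\mathcal X\subset\mathbb R^{d_1}$ and $z_t\in\mathcal Z\subset\mathbb R^{d_2}$ and observes
$$y_t=x_t^\top\Theta z_t+\eta_t ,$$
where $\Theta$ has rank $r$ and $\eta_t$ is conditionally $\sigma$-sub-Gaussian. The *gap* of a pair is the best mean reward minus its own, and the regret is the sum of the gaps of the $T$ pulls.

Their algorithm ESTR has regret $\tilde O(d^{3/2}\sqrt{rT})$, which they conjectured to be optimal. Jang et al. (2021) removed the factor $\sqrt r$. When the arms fill a Euclidean ball, adaptive methods reach $d\sqrt T$ (Lattimore and Hao, 2021; Huang et al., 2021). These methods play their current estimate of a singular vector, which a general arm set need not contain.

This leaves open how much adaptivity is worth on arbitrary arm sets. We prove that it lowers the exponent of $d$ from $3/2$ to $5/4$, and no further. Our algorithm, *Explore-Subspace-Then-Amplify* (ESTA), runs a form of power iteration inside the convex hulls of the arm sets. The results are statistical: like the algorithm behind the $d^{3/2}\sqrt T$ bound, ESTA is not computationally efficient.

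Section 2 fixes the setting and outlines ESTA, and Sections 3 and 4 treat its two stages. Section 5 gives the lower bound, Section 6 discusses related work, and Section 7 lists open questions. All proofs are in the supplementary material.

## 2 Preliminaries

We use the assumptions of Jun et al. (2019). The arms have norm at most one and span their spaces. The learner knows $r$, $\sigma$, and bounds $\|\Theta\|\le S_2$ and $s_r(\Theta)\ge S_r>0$, where $\|\cdot\|$ is the operator norm and $s_r$ is the $r$-th singular value. Let $\mathbf X$ and $\mathbf Z$ be invertible matrices whose rows are left and right arms, and put
$$\kappa=\|\mathbf X^{-1}\|\,\|\mathbf Z^{-1}\|\,S_2/S_r .$$
In this notation the bound for ESTR is $\tilde O(\sigma\kappa(S_2/S_r)^2d^{3/2}\sqrt{rT})$.

**Theorem 1** (informal version of Theorems 3–5). *For bounded $\kappa$ and large $T$, ESTA has regret $\tilde O(r^{3/2}d^{5/4}\sqrt T)$. The exponent $5/4$ cannot be lowered.*

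**Conventions.** The letters $c,C,C_1,\dots$ are absolute constants, and $G$ is a fresh matrix of independent standard Gaussians. For a failure probability $\delta$, let $\iota=\lceil C_0\log(2dT\kappa/\delta)\rceil$. The constant $C_0$ is fixed last, so that $e^{\iota}$ exceeds each polynomial in $d,T,\kappa,\iota$ that occurs below. The symbol $\tilde O$ hides powers of $\iota$.

We rescale the rewards so that $S_2=1$. We also replace the arm sets by finite $1/T$-nets containing the rows of $\mathbf X$ and $\mathbf Z$, which costs regret at most 2.

By the theorem of Kiefer and Wolfowitz (1960), every finite set in dimension at most $d$ carries a distribution $\mu$ with $yy^\top\preceq d\,\mathbb E_\mu xx^\top$ for all its points $y$. We call $\mu$ a KW design. Let $\mu_0$ be the equal mixture of a KW design on $\mathcal X$ and the uniform law on the rows of $\mathbf X$. Then $2d\,\mathbb E_{\mu_0}xx^\top\succeq\|\mathbf X^{-1}\|^{-2}I$. Change coordinates so that $2d\,\mathbb E_{\mu_0}xx^\top=I$, and do the same on the right. Rewards are unchanged, and now
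$$\|x\|,\|z\|\le1,\qquad s_r(\Theta)\ge1/\kappa,\qquad\|\Theta\|_F\le2d .$$

Our analysis uses the symmetry of Gaussian noise. The next lemma provides such noise at logarithmic cost.

**Lemma 1.** *Let $\pi$ be a distribution on pairs whose matrices $xz^\top$ span $k$ dimensions. Let $\mathcal L$ be a linear map into a Euclidean space with $\|\mathcal L(H)\|^2\le n\,\mathbb E_\pi(x^\top Hz)^2$ for all $H$. With $\tilde O(\sigma^2n+k)$ pulls from the support of $\pi$, one can simulate $\mathcal L(\Theta)$ plus an independent standard Gaussian vector. The total variation errors of all simulations within $T$ rounds sum to at most $\delta/2$.*

From now on we treat the simulations as exact. To *observe $F$ at level $\tau$* means to obtain $F+\tau G$. Observing $\Theta$ at level $\tau$ takes $\tilde O(\sigma^2d^2/\tau^2+d^2)$ pulls.

> **Figure 1: A sketch of ESTA**
>
> **Stage 1** (Section 3). Estimate the singular subspaces of $\Theta$ coarsely.
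>
> **Stage 2** (Section 4). Start from the single block $\mathcal X\times\mathcal Z$. For $\varepsilon=1/2,1/4,\dots$:
> - Give each block a list of left probes and a list of right probes.
> - Repeatedly apply $\Theta$ to all probes, sharing pulls among blocks, and amplify the noisy results into new probes.
> - Use the probes to estimate every reward in every block to accuracy $\varepsilon$.
> - Split the blocks and discard the clearly suboptimal pieces.

## 3 Stage 1: Coarse subspace estimation

The first stage only has to find subspaces on which $\Theta$ does not degenerate. Its length therefore depends on $T$ only through logarithms.

**Lemma 2.** *With $\tilde O(\sigma^2\kappa^2rd^3+d^2)$ pulls one can compute matrices $\hat U,\hat V$ with $r$ orthonormal columns and an $r\times r$ matrix $\hat W$ with the following property. Put $A=\Theta\hat V$, $B=\Theta^\top\hat U$ and $W=(\hat U^\top\Theta\hat V)^{-1}$. With probability at least $1-e^{-\iota}$,*
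$$\Theta=AWB^\top,\qquad\|W\|,\|\hat W\|\le2\kappa,\qquad\|\hat W^{-1}-W^{-1}\|_F\le\frac{\sqrt{r/d}}{32\kappa}.$$

We condition on this event. It implies $\|\hat W-W\|_F\le\kappa\sqrt{r/d}$.

## 4 Stage 2: Power iteration on arbitrary arm sets

**Blocks.** Near-optimal pairs need not form a product set. But the reward depends on each arm through only $r$ numbers, so these pairs can be covered by $e^{\tilde O(r)}$ near-optimal product sets. We call these sets *blocks* and write them as $\mathcal X_i\times\mathcal Z_i$ for $i\in\mathcal I$, with $\log|\mathcal I|\le r\iota^2$.

Assume $r\le\sqrt d$. For a phase with accuracy $\varepsilon\in[1/(2T),1]$, set
$$L=\lceil C_1r\iota^2\rceil,\quad N=\frac{\sqrt d}{r},\quad D=d+LN,\quad\nu=\frac{\varepsilon}{1500\iota},\quad\gamma^2=\frac{2\kappa\nu}{N}.$$

**Probes.** Let $K_i=\operatorname{conv}(\pm\mathcal X_i)$. A *left probe* of block $i$ is a vector in $\sqrt NK_i$ of norm at most 3, and right probes are defined likewise. Each block stores $L$ probes per side, initially zero, in the matrices
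$$P_i=[\gamma\hat U,x_{i1},\dots,x_{iL}],\qquad Q_i=[\gamma\hat V,z_{i1},\dots,z_{iL}].$$

By Jensen's inequality, a left probe $y$ satisfies $yy^\top\preceq N\,\mathbb E\,xx^\top$ for some distribution on $\mathcal X_i$. Mixing these distributions with a KW design gives a distribution $\mu_i$ on $\mathcal X_i$ such that
$$\Sigma_i:=D\,\mathbb E_{\mu_i}xx^\top\succeq yy^\top+\sum_jx_{ij}x_{ij}^\top\qquad\text{for all }y\in K_i. \tag{1}$$

**Amplification.** The next lemma replaces the normalization step of the power method. It makes progress even when the noise is much longer than the signal.

**Lemma 3.** *Let $K$ be a symmetric compact convex subset of the unit ball of a Euclidean space, and let $N\ge1$ and $\nu>0$. Let $\operatorname{amp}(Y)$ be the projection of $Y/\nu$ onto $\sqrt NK\cap\{|x|\le2\}$. Fix $\theta$, and let $\xi$ have a symmetric law. On an event of probability at least $1/2$, the conditions $|\xi|\le\nu$ and $|Y-\theta-\xi|\le\nu/N$ imply*
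$$\langle\operatorname{amp}(Y),\theta\rangle\ge\alpha\max_{x\in K}\langle x,\theta\rangle-5\nu\alpha^2\qquad\text{for all }\alpha\in[N^{-1/2},1].$$

Thus a signal of height $h$ on $K$, with $\nu/\sqrt N\lesssim h\lesssim\nu$, produces a probe of value about $h^2/\nu$.

**Sharing pulls among blocks.** There are too many blocks to measure one by one. We estimate $A$ and $B$ with a small number of unrestricted pulls, and then correct the first-order error of their product with pulls inside the blocks.

**Lemma 4.** *Given the blocks and their probes, one can compute matrices $Y_i$ for all $i\in\mathcal I$ using, in total, $\tilde O(\sigma^2r^2d^{5/2}/\nu^2)$ pulls inside the blocks and $\tilde O(\sigma^2\kappa r^2d^{5/2}/\nu+rd^2)$ further pulls. For each $i$ there is a random matrix $\Xi_i$ with a symmetric law such that, with probability at least $0.99$,*
$$\|\Xi_i\|\le\frac\nu2,\qquad\big\|\Sigma_i^{1/2}(Y_i-\Theta Q_i)-\Xi_i\big\|\le\frac{\nu}{2N}. \tag{2}$$

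Exchanging the two sides gives estimates $Y_i'$ of $\Theta^\top P_i$. Alternating Lemmas 3 and 4 yields the guarantee for one phase.

**Theorem 2.** *One can compute functions $\hat f_i$ such that, with probability at least $1-e^{-\iota}$, we have $|\hat f_i(x,z)-x^\top\Theta z|\le\varepsilon$ for all $i$ and all pairs in block $i$. This takes $\tilde O(\sigma^2r^3d^{5/2}/\varepsilon^2)$ pulls inside the blocks and $\tilde O(\sigma^2\kappa r^3d^{5/2}/\varepsilon+r^2d^2)$ further pulls.*

**Overall regret.** A pull inside a block has gap $O(\varepsilon)$, and every pull has gap at most 2. Summing over phases and restoring the scale $S_2$ gives the main result.

**Theorem 3.** *Let $r\le\sqrt d$. With probability at least $1-\delta$, the regret of ESTA is*
$$\tilde O\Big(\sigma\sqrt\kappa\;r^{3/2}d^{5/4}\sqrt T+\frac{\sigma^2\kappa^2rd^3}{S_2}+S_2r^2d^2\Big).$$

The leading term is below $\sigma d^{3/2}\sqrt T$ when $\kappa r^3\ll\sqrt d$. All parameters are known, so the learner can run the algorithm of Jang et al. (2021) whenever its bound is smaller.

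**Rank one.** Here polylogarithmically many blocks suffice, and stage 1 can be dropped.

**Theorem 4.** *If $\operatorname{rank}\Theta\le1$, there is an algorithm whose regret is $\tilde O(\sigma d^{5/4}\sqrt T+S_2d^2)$ with probability at least $1-\delta$. Neither the algorithm nor the bound involves $S_r$, $\mathbf X$ or $\mathbf Z$.*

## 5 Lower bound

The hard arm set is a random code with $e^{\sqrt n}$ words in dimension $n\asymp d$. Informally, the code is too large for the hidden word to be identified quickly. It is also too sparse to turn partial knowledge of that word into a well-correlated arm.

**Theorem 5.** *There are constants $c,d_0>0$ such that the following holds for $d_1=d_2=d\ge d_0$, $1\le r\le d/2$ and $d^{5/2}\le T\le e^{c\sqrt d}$. There are finite arm sets with $\|\mathbf X^{-1}\|=\|\mathbf Z^{-1}\|=2$ on which, under $N(0,1)$ noise, every algorithm has regret at least*
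$$c\,d^{5/4}\sqrt T/\log T$$
*with probability at least $4/5$, for some $\Theta$ of rank $r$ with $\|\Theta\|\le1$. If $r\ge2$, one can also require $s_r(\Theta)\ge1/2$, so that $\kappa\le8$.*

Take $\sigma=S_2=1$ and $T$ in the above range. In rank one, the minimax regret over all arm sets is $d^{5/4}\sqrt T$ up to logarithms. The same holds for every fixed $r\ge2$ with $\kappa\le8$, once $T\ge d^{7/2}$.

## 6 Related work

The closest result is that of Jang et al. (2021). They discretize the arm sets and run a finite-armed linear bandit algorithm, obtaining $\tilde O(d^{3/2}\sqrt T)$ for every rank without conditioning assumptions. Theorem 4 improves this for rank one, and Theorem 3 does so in the setting of Jun et al. (2019).

Lattimore and Hao (2021) and Huang et al. (2021) discovered that adaptivity beats $d^{3/2}$ on Euclidean balls, and we take from them the idea of growing a weak correlation. Theorem 5 shows that their rate does not extend to general arm sets. Blanchard et al. (2026) settle the adversarial problem on the sphere.

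Another line of work allows matrices as arms. Lu et al. (2021) prove an upper bound of $\tilde O(d^{3/2}\sqrt{rT})$, and their lower bound of $\Omega(dr\sqrt T)$ uses arms of higher rank. Kang et al. (2022) and Jang et al. (2024) give bounds that depend on the arm set. The rates $d^{5/4}\sqrt T$ listed in the latter paper concern the operator-norm ball, whose arms have Frobenius norm up to $\sqrt d$. They do not apply to pairs.

Several of our tools are borrowed. The two-stage plan and the use of an $O(dr)$-dimensional space built from estimated subspaces come from Jun et al. (2019). Phased elimination with optimal designs is standard (Lattimore and Szepesvári, 2020). Reconstruction from probes is a noisy skeleton approximation (Goreinov et al., 1997). Lemma 1 follows the signed-kernel approach of Lou et al. (2024). The change of prior in the lower bound is in the spirit of channel resolvability (Han and Verdú, 1993).

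## 7 Conclusion

On arbitrary arm sets, the regret of low-rank bilinear bandits scales with $d^{5/4}$. We have not determined the optimal dependence on $r$, nor whether $\kappa$ can be removed when $r\ge2$. It is also open whether an efficient algorithm attains the rate.

# Supplementary Material

## A Proof of Lemma 1

**One Gaussian reward.** Pull a pair with mean $\mu$ exactly $\ell+1$ times, obtaining $y_0,\dots,y_\ell$. Put $\sigma_0=32\sigma\ell$, $\omega_j=(y_j-y_0)/\sigma_0$ and $m=(\mu-y_0)/\sigma_0$. Let $\varphi$ be the standard Gaussian measure, and define the Hermite polynomials by $e^{mt-m^2/2}=\sum_jm^jH_j(t)/j!$. Set
$$h(t)=\sum_{j=0}^{\ell}\omega_1\cdots\omega_j\,H_j(t)/j! .$$
Draw $t$ from the law proportional to $h_+\varphi$, and output $y_0+\sigma_0t$.

Condition on the past and on $y_0$. We may assume $|y_0-\mu|\le\sigma\sqrt\ell$, which fails with probability at most $2e^{-\ell/2}$. Each $\omega_j$ then has conditional mean $m$ and conditional second moment at most 1. Orthogonality gives
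$$\int h\,d\varphi=1,\qquad\mathbb E\int h^2d\varphi\le e,\qquad\int\big(\mathbb Eh-e^{mt-m^2/2}\big)^2d\varphi\le\frac e{(\ell+1)!}.$$

For $|t|\le\sqrt\ell$, Cauchy's estimate on the circle of radius $\ell^{-1/2}$ gives $|H_j(t)|/j!\le e^{3/2}\ell^{j/2}$. If also $|y_j-\mu|\le\sigma\sqrt\ell$ for all $j$, then $|\omega_j|\le1/(16\sqrt\ell)$, and so $h(t)\ge1-e^{3/2}/15>0$. Cauchy–Schwarz now gives
$$\mathbb E\int h_-\,d\varphi\le\big(2e(\ell+1)e^{-\ell/2}\big)^{1/2}.$$
The normalized $h_+$ is within $2\int h_-\,d\varphi$ of $h$ in $L^1(\varphi)$. Hence the output is within $Ce^{-c\ell}$ of $N(\mu,\sigma_0^2)$ in total variation. Choose $\ell=O(\iota)$ so that this is at most $\delta/(2T)$.

**The design.** Write $a$ for $xz^\top$ in coordinates on the span in which $\mathbb E_\pi aa^\top=I_k$. Put $w(a)=(1+\|a\|^2/k)/2$ and draw $n'$ points from $w\pi$. The matrices $aa^\top/w(a)$ have mean $I$ and norm at most $2k$. By the matrix Chernoff bound (Tropp, 2012), their sum dominates $n'I/2$ with probability at least $1-ke^{-n'/(16k)}$.

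Since $w\ge1/2$, some list of $n'=O(\sigma_0^2n+k\log 2k)$ pairs satisfies $\sum aa^\top\succeq\sigma_0^2nI$. Generate one Gaussian reward for each pair on that list. The least-squares estimate of $\mathcal L(\Theta)$ is unbiased and Gaussian, with a known covariance that is at most $I$. Add independent Gaussian noise to make the covariance $I$. ∎

## B Proof of Lemma 2

Observe $\Theta+E$ and $\Theta+E'$ at level $c/(\kappa\sqrt{rd\iota})$. Let $\hat U,\hat V$ be the top $r$ singular vectors of the first matrix, and put $\hat W^{-1}=\hat U^\top(\Theta+E')\hat V$. By Gaussian concentration, with probability at least $1-e^{-\iota}$,
$$\|E\|\le\frac1{8\kappa},\qquad\|\hat U^\top E'\hat V\|_F\le\frac{\sqrt{r/d}}{32\kappa}.$$

Then $\|(I-\hat U\hat U^\top)\Theta\|\le2\|E\|\le1/(4\kappa)$. Write the thin SVD as $\Theta=USV^\top$. We get $\|(I-\hat U\hat U^\top)U\|\le1/4$, hence $s_r(\hat U^\top U)^2\ge15/16$, and likewise for $V$. Therefore $s_r(W^{-1})\ge15/(16\kappa)$, which gives both norm bounds. Substituting the SVD shows that $AWB^\top=\Theta$. ∎

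## C Proof of Lemma 3

The point $\operatorname{amp}(Y)$ attains
$$\phi(Y)=\max\Big\{\langle x,Y\rangle-\tfrac\nu2|x|^2:\ x\in\sqrt NK,\ |x|\le2\Big\}.$$
The function $\phi$ is even and 2-Lipschitz. By symmetry, $\phi(\theta+\xi)\ge\phi(\theta-\xi)$ with probability at least $1/2$. Assume this inequality and the two conditions of the lemma.

Let $x_0=\operatorname{amp}(\xi)$. Then $|x_0|\le1$ and $0\le\phi(\xi)\le\nu/2$. Let $x^*\in K$ maximize $\langle x,\theta\rangle$, and put $s=\alpha/\sqrt N\le\alpha^2$. The two points $\pm(1-s)x_0+\alpha x^*$ are feasible. Use them in $\phi(\theta\pm\xi)$ and average. The cross terms cancel, leaving
$$\phi(\theta+\xi)\ge(1-s)\phi(\xi)+\alpha\langle x^*,\theta\rangle-\tfrac\nu2\alpha^2\ge\phi(\xi)+\alpha\langle x^*,\theta\rangle-\nu\alpha^2 .$$
Next, use the feasible point $\operatorname{amp}(Y)$ in $\phi(Y-\theta)$. This gives
$$\langle\operatorname{amp}(Y),\theta\rangle\ge\phi(Y)-\phi(Y-\theta)\ge\phi(\theta+\xi)-\phi(\xi)-4\nu/N .$$
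Since $1/N\le\alpha^2$, the claim follows. ∎

## D Proof of Lemma 4

Define $\tau$ by $\kappa\tau^2=\nu/(C_2L\sqrt D)$, and let $\tau_0=\tau/\sqrt L$. Put
$$\Phi_i(H)=\Sigma_i^{1/2}H[z_{i1},\dots,z_{iL}],\qquad\|H\|_i^2=\frac1L\sum_j\mathbb E_{\mu_i}(x^\top Hz_{ij})^2=\frac{\|\Phi_i(H)\|_F^2}{DL}.$$

For the first $r$ columns of $Y_i$, use $\gamma(A+\tau_0G)$. Since $\operatorname{tr}\Sigma_i\le D\le2dL/r$ and $L\ge2r$,
$$\mathbb E\|\gamma\tau_0\Sigma_i^{1/2}G\|_F^2\le\gamma^2\tau^2D\le2\nu^2/C_2. \tag{3}$$
It remains to estimate $\Phi_i(\Theta)$.

**Step 1: a linear space.** Observe $A_0$ and $B_0$, copies of $A$ and $B$ at level $\tau_0$. Gaussian concentration and a union bound give, with probability at least $0.999$,
$$\mathbb E_{\mu_i}\|(A-A_0)^\top x\|^2\le4\tau^2,\qquad\|(B-B_0)^\top z_{ij}\|\le6\tau\qquad\text{for all }i,j. \tag{4}$$
Let $\mathcal T=\{FB_0^\top+A_0F'^\top\}$, where $F$ and $F'$ range over matrices with $r$ columns. This space has dimension at most $2dr$.

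For nonempty $\mathcal J\subset\mathcal I$, let $\|H\|_{\mathcal J}^2$ be the average of $\|H\|_i^2$ over $i\in\mathcal J$. Let $(\Psi_l)$ be a maximal orthonormal system in $\mathcal T$ for this seminorm, and let $\Pi H=\sum_l\langle H,\Psi_l\rangle_{\mathcal J}\Psi_l$. Then $\Phi_i\circ(I-\Pi)$ vanishes on $\mathcal T$ for every $i\in\mathcal J$.

Let $F_a$ denote a column of $F$, and let $g$ be a standard Gaussian vector. Define $t_i=\sum_l\|\Psi_l\|_i^2$ and
$$\psi_i(F,F')=\sum_{a,b}\|(I-\Pi)(F_aF_b'^\top)\|_i^2+r\tau^2\sum_a\mathbb E\|(I-\Pi)(F_ag^\top)\|_i^2 .$$

**Step 2: sorting the blocks.** Start with $\mathcal J=\mathcal I$ and make at most $L$ passes. In each pass, observe $\iota$ fresh copies $(A',B')$ of $(A,B)$ at level $\tau$. Let $\hat\psi_i$ be the sum of $\psi_i(A'-A_0,B'-B_0)$ over these copies. Accept every $i\in\mathcal J$ with
$$t_i\le8dr,\qquad\hat\psi_i\le1080\,\iota r^2\tau^4,$$
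and remove the accepted blocks from $\mathcal J$ before the next pass.

The average of $t_i$ over $\mathcal J$ is at most $2dr$. Since $I-\Pi$ contracts $\|\cdot\|_{\mathcal J}$, (4) bounds the expected average of $\hat\psi_i$ by
$$\iota(4+r)(36+18r)\tau^4\le270\,\iota r^2\tau^4 .$$
By Markov's inequality, each pass at least halves $|\mathcal J|$ in expectation. So every block is accepted, except with probability $|\mathcal I|2^{-L}\le0.001$.

Fix $i$. The function $\psi_i$ is convex in each argument separately. Among the four sign changes of the noises in $(A',B')$, at least one therefore gives a value of at least $\psi_i(A-A_0,B-B_0)$. Hence, except with probability $L(3/4)^\iota\le0.001$, the pass that accepts $i$ satisfies
$$\psi_i(A-A_0,B-B_0)\le1080\,\iota r^2\tau^4. \tag{5}$$

**Step 3: the estimator.** After sorting, observe $B_1=B+\tau_0G$. For the set $\mathcal J$ of each pass, let $\Gamma=I+d\operatorname{avg}_{i\in\mathcal J}\mathbb E_{\mu_i}xx^\top$ and $n=d/(\kappa\tau^2)^2$. Observe
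$$A_1=A+\tau\Gamma^{-1/2}G\qquad\text{and}\qquad\Pi\Theta+\zeta,\quad\text{where }\zeta=n^{-1/2}\sum_lg_l\Psi_l$$
with independent standard Gaussians $g_l$. For the blocks accepted in that pass, the remaining columns of $Y_i$ are $\hat\Theta z_{ij}$, where
$$\hat\Theta=\Pi\Theta+\zeta+(I-\Pi)(A_1\hat WB_1^\top).$$

Put $\Delta=(B_1-B_0)\hat W^\top$. Expanding modulo $\mathcal T$ gives
$$\Phi_i(\hat\Theta-\Theta)=\Phi_i\big(\zeta+(I-\Pi)(E_1+E_2+E_3)\big),$$
where
$$E_1=(A_1-A)\Delta^\top,\quad E_2=(A-A_0)\hat W(B_1-B)^\top,\quad E_3=(A-A_0)(\hat W-W)(B-B_0)^\top .$$

Condition on Steps 1 and 2. Then $\zeta$ and $E_2$ are independent centered Gaussians. By acceptance and (5),
$$\mathbb E\|\zeta\|_i^2\le8r\kappa^2\tau^4,\qquad\mathbb E\|(I-\Pi)E_2\|_i^2\le\frac{4\kappa^2}{rL}\,1080\,\iota r^2\tau^4\le C\kappa^2\tau^4. \tag{6}$$
The term $E_3$ is a bias. By Cauchy–Schwarz and (5), for large $C_2$,
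$$\|\Phi_i((I-\Pi)E_3)\|_F\le\sqrt{DL}\cdot\kappa\sqrt{r/d}\cdot\sqrt{1080\,\iota}\;r\tau^2\le\frac\nu{2N}. \tag{7}$$

**Step 4: restoring symmetry.** Given $B_1$, the matrix $\Phi_i((I-\Pi)E_1)$ is a centered Gaussian with known covariance. That covariance depends on $B_1$, and we remove this dependence by adding noise.

As in (4), with probability at least $0.999$ we have $\|\Delta^\top z\|\le\beta:=24\kappa\tau$ for all right probes $z$ of all blocks. On this event, since $\Gamma\succeq I$, the covariance of $\Phi_i(E_1)$ is at most that of $\tau\beta\sqrt L\,\Sigma_i^{1/2}G$, where $G$ has $L$ columns.

Now let $\|H\|_{\mathcal J}=1$, and let $\mathbb E_{\mathcal J}$ denote the average over $(x,z)$ that defines this seminorm. Since $\mathbb E_{\mathcal J}\,xx^\top\preceq\Gamma/d$,
$$\operatorname{Var}\langle E_1,H\rangle_{\mathcal J}=\tau^2\sum_a\big\|\mathbb E_{\mathcal J}\big[(x^\top Hz)(\Delta^\top z)_a\Gamma^{-1/2}x\big]\big\|^2\le\frac{\tau^2\beta^2}d .$$
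Thus the covariance of $\Phi_i((I-\Pi)E_1)$ is at most that of
$$\Omega=\sqrt2\,\tau\beta\Big(\sqrt L\,\Sigma_i^{1/2}G+d^{-1/2}\sum_lg_l'\,\Phi_i(\Psi_l)\Big),$$
where the $g'_l$ are fresh standard Gaussians. The law of $\Omega$ does not depend on $B_1$, and $\mathbb E\|\Omega\|_F^2\le CDL^2\kappa^2\tau^4$.

Add Gaussian noise to $Y_i$ so that its contribution, together with $\Phi_i((I-\Pi)E_1)$, has the law of $\Omega$ given $B_1$. If the bound on $\Delta$ fails, let a fresh copy of $\Omega$ stand in for this sum in the analysis. The sum is then independent of $\zeta$ and $E_2$.

Let $\Xi_i$ collect all the error terms except the bias, and set $\Xi_i=0$ if $i$ is never accepted. Given Steps 1 and 2, it is a centered Gaussian, so its law is symmetric. On the event (5), the bounds (3), (6) and the bound on $\Omega$ give $\mathbb E\|\Xi_i\|_F^2\le C\nu^2/C_2$. For large $C_2$, Markov's inequality and (7) prove (2).

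**Cost.** By the definition of a probe, $\|\Pi H\|_{\mathcal J}^2\le N\,\mathbb E_\pi(x^\top Hz)^2$ for some $\pi$ supported in the blocks. Also $\|\Gamma^{1/2}H\hat V\|_F^2\le6d^2\,\mathbb E_{\pi'}(x^\top Hz)^2$ for some $\pi'$ on $\mathcal X\times\mathcal Z$. Lemma 1 therefore gives $\tilde O(\sigma^2LNn)$ pulls inside the blocks and $\tilde O(\sigma^2Ld^2/\tau^2+Ld^2)$ further pulls. These are the stated bounds. ∎

## E Proof of Theorem 2

**The procedure.** Perform $L$ sweeps. Each sweep applies Lemma 4 on both sides, then forms an estimate and adds one probe per side in every block. The output is the pointwise median of the $L$ estimates. Fix a block and drop its index.

Let $M=P^\top\Theta Q$. Its upper left corner is $\gamma^2W^{-1}$, so $M$ has rank $r$ and $s_r(M)\ge\nu/N$. Let $\mathcal W$ be an $e^{-\iota}$-net of the unit sphere in $\mathbb R^{r+L}$, with $\log|\mathcal W|\le4L\iota$. Call the left side *saturated* if
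$$\alpha\max_{x\in K}x^\top\Theta Qw\le5\nu\alpha^2+\|Mw\|\qquad\text{for all }w\in\mathcal W,\ \alpha\in[N^{-1/2},1]. \tag{8}$$
By the choice of $\iota$, (8) extends to all unit vectors $w$ with 6 in place of 5. Saturation of the right side is defined symmetrically.

**An unsaturated sweep makes progress.** Equip $\operatorname{span}K$ with the norm $|x|^2=(\|x\|^2+x^\top\Sigma^+x)/2$. By (1), $K$ lies in the unit ball. The functional $x\mapsto x^\top y$ has norm at most $\sqrt2\|\Sigma^{1/2}y\|$, and we identify $y$ with this functional. The vectors $\operatorname{amp}(Yw)$ for $w\in\mathcal W$ are probes. We call them candidates.

Put $F=A^\top P$, so that $s_r(F)\ge\gamma/(2\kappa)$, and define
$$\operatorname{lev}(x)=\sup_{v\ne0}\frac{x^\top Av}{\|F^\top v\|}.$$
Suppose (8) fails at $w$. By Lemmas 3 and 4, with probability at least $0.49$ the candidate $x=\operatorname{amp}(Yw)$ satisfies $x^\top\Theta Qw>\|P^\top\Theta Qw\|$. Since $\Theta Qw$ lies in the range of $A$, this gives $\operatorname{lev}(x)>1$.

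To choose among the candidates, observe a fresh copy $\hat A$ of $A$ at level $c\gamma/(\kappa L\sqrt\iota)$. It is shared by all blocks and costs $\tilde O(\sigma^2\kappa rd^{5/2}/\nu+d^2)$ pulls. Form $\hat F$ using $\hat W^{-1}$ for the first $r$ columns and $\hat A$ for the others. With probability at least $0.99$, all candidates and current probes satisfy
$$\|(\hat A-A)^\top x\|\le\frac{\gamma}{32\kappa\sqrt L}.$$
In that case both these errors and $\|\hat F-F\|$ are at most $s_r(F)/8$.

Add the candidate that maximizes the version of $\operatorname{lev}$ computed from $\hat A$ and $\hat F$. If some candidate has $\operatorname{lev}>1$, the maximum is at least $7/9$. The chosen probe then has $\operatorname{lev}\ge\frac78\cdot\frac79-\frac18>\frac12$, so adding it multiplies $\det FF^\top$ by at least $5/4$.

This determinant never decreases, and it grows by a factor of at most $e^{2r\iota}$ overall. So at most $9r\iota$ sweeps multiply it by $5/4$ or more, while each unsaturated sweep does so with conditional probability at least $0.48$. By Azuma's inequality, except with probability $Ce^{-cL}$, each side is unsaturated in at most $L/10$ sweeps, and (2) fails on some side in at most $L/10$ sweeps. For large $C_1$, this holds for all blocks with probability at least $1-e^{-\iota}$.

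**A saturated sweep estimates well.** Suppose both sides are saturated and (2) holds on both. For a pair $(x,z)$ in the block, put $p=Q^\top\Theta^\top x$ and $q=P^\top\Theta z$. By (1), the estimates $\hat p=Y^\top x$ and $\hat q=Y'^\top z$ have error at most $\nu$.

Estimate the last $L$ rows of $M$ from $Y$, its upper left corner by $\gamma^2\hat W^{-1}$, and the rest from $Y'$. By (1) and Lemma 2, the result satisfies $\|\hat M-M\|\le3\nu$. With $R=8\sqrt{2\iota}$, the estimate of this sweep is
$$\hat w^\top\hat q,\qquad\text{where }\hat w\in\arg\min_{\|w\|\le R}\|\hat M^\top w-\hat p\| .$$

Since $\operatorname{rank}M=\operatorname{rank}\Theta$, the vectors $p$ and $q$ lie in the row and column spaces of $M$, and $x^\top\Theta z=p^\top M^+q$. Group the nonzero singular values of $M$ into at most $2\iota$ bands $[\rho,2\rho)$, with $\rho=2^k\nu/N$ and $k\ge0$. Apply saturation with $\alpha=\min\{1,\sqrt{\rho/\nu}\}$. It shows that the components of $p$ and $q$ in each band have norm at most $8\max\{\rho,\sqrt{\rho\nu}\}$.

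Write $p=M^\top w_0+e$ and $q=Mv_0+e'$, where $w_0,v_0$ lie in the bands with $\rho\ge\nu$ and $e,e'$ lie in the others. Summing over the bands gives
$$\|w_0\|,\|v_0\|\le R,\qquad\|e\|,\|e'\|\le R\nu,\qquad|x^\top\Theta z-p^\top v_0|=|e^\top M^+e'|\le R^2\nu .$$
Comparing $\hat w$ with $w_0$ gives $\|M^\top\hat w-p\|\le R\nu+2(3R+1)\nu\le8R\nu$. Therefore
$$|\hat w^\top\hat q-p^\top v_0|\le|\hat w^\top(\hat q-q)|+|(M^\top\hat w-p)^\top v_0|+|\hat w^\top e'|\le10R^2\nu .$$
The total error is at most $11R^2\nu\le\varepsilon$. This holds in at least $0.7L$ sweeps, so it holds for the median. The number of pulls is $L$ times that of one sweep. ∎

## F Proof of Theorem 3

Run the phases $\varepsilon=2^{-k}$ for $k=1,\dots,\lceil\log_2T\rceil$, and afterwards play any surviving pair. The simulations, Lemma 2 and all applications of Theorem 2 succeed together with probability at least $1-\delta$.

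After a phase, choose a matrix $\tilde\Theta$ of rank at most $r$, with $\|\tilde\Theta\|_F\le2d$, whose rewards are within $\varepsilon$ of every $\hat f_i$. The true matrix qualifies. Any such choice is within $2\varepsilon$ of the truth on every block.

Partition $\mathcal X$ into at most $(Cd/\varepsilon)^r$ cells on which $\tilde\Theta^\top x$ has diameter at most $\varepsilon$. Partition $\mathcal Z$ in the same way using $\tilde\Theta z$. These partitions split each block into product pieces on which $x^\top\tilde\Theta z$ varies by at most $2\varepsilon$. Keep the pieces containing a pair within $4\varepsilon$ of the maximum of $x^\top\tilde\Theta z$ over the blocks.

An optimal pair survives, and every surviving pair has gap at most $10\varepsilon$. Each phase multiplies $|\mathcal I|$ by at most $(CdT)^{2r}$, so $\log|\mathcal I|\le r\iota^2$ throughout.

Let $\Lambda=\sigma^2\kappa r^3d^{5/2}$. Begin each phase by pulling a surviving pair $\lceil\Lambda/\varepsilon^2\rceil$ times. By Theorem 2, the phase has regret $\tilde O(\Lambda/\varepsilon+r^2d^2)$. A phase that gets past these initial pulls has $\varepsilon\ge\sqrt{\Lambda/T}$. A phase that is cut off during them has regret at most
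$$20\varepsilon\min\{T,\lceil\Lambda/\varepsilon^2\rceil\}\le20\sqrt{\Lambda T}+20 .$$
Stage 2 therefore has regret $\tilde O(\sqrt{\Lambda T}+r^2d^2)$. Adding twice the length of stage 1 completes the proof. ∎

## G Proof of Theorem 4

In this section $\iota$ is defined without $\kappa$. We first estimate all rewards in one block to accuracy $O(\varepsilon)$, using $\tilde O(\sigma^2d^{5/2}/\varepsilon^2+d^2)$ pulls inside it. Each randomized step below fails with probability at most $e^{-\iota}$, and a union bound covers them all.

Let $K,K'$ be the symmetric convex hulls of the two sides of the block. Put $h(z)=\max_{x\in K}x^\top\Theta z$ and $h'(x)=\max_{z\in K'}x^\top\Theta z$. The *value* of a pair in $K\times K'$ is $x^\top\Theta z$, and $\Delta$ denotes the largest value.

**Responding to a point.** Let $\Sigma=d\,\mathbb E\,xx^\top$ under a KW design, and use the norm $|x|^2=x^\top\Sigma^+x$. For $z\in K'$, observe $\Sigma^{1/2}\Theta z$ at level $\nu/(10\sqrt d)$. For each $N\in\{1,4,\dots,4^\iota\}$, list the point $\operatorname{amp}(Y)/\sqrt N\in K$, where $Y$ is the observed functional. Repeat this $2\iota$ times.

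Apply Lemma 3 with $\alpha=N^{-1/2}$ and the least listed $N$ for which $\sqrt N\ge10\nu/h(z)$. Such an $N$ exists wherever we use the conclusion. Some listed point then satisfies
$$x^\top\Theta z\ge c_1h(z)\min\{1,h(z)^2/\nu^2\},\qquad c_1=1/800. \tag{9}$$
This *response at scale $\nu$* costs $\tilde O(\sigma^2d^2/\nu^2+d^2)$ pulls. The last term is only $d$ when $z$ is an arm.

Set $\nu=c_2\varepsilon d^{-1/4}$ with $c_2$ small. In analyzing the next two steps we assume $\Delta\ge\varepsilon$.

**Starting.** Under a KW design on the right side, $\mathbb Eh(z)^2\ge\Delta^2/d$. Since $h\le\Delta$, some integer $0\le j\le\log_2(2d)$ satisfies
$$\mathbb P\big(h(z)^2\ge2^j\Delta^2/(2d)\big)\ge2^{-j}/\iota .$$
For every $j$, draw $2^j\iota^2$ arms and respond to each at scale $2^{j/2}\nu$. By (9), for the right $j$ some resulting pair has value at least $c_12^{j/2}\Delta/(2d)$.

Estimate the value of each pair from group $j$ to accuracy $c_12^{j/2}\varepsilon/(8d)$, and keep the pair with the largest lower confidence bound. Its value is at least $c_1\Delta/(4d)$. Each $j$ costs $\tilde O(\sigma^2d^{5/2}/\varepsilon^2+d^2)$ pulls.

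**Doubling.** Suppose the current pair $(x,z)$ has value at least $\rho$, where $c_1^2\Delta/(16d)\le\rho\le c_1^2\Delta/16$. In rank one, $h(z)h'(x)=|x^\top\Theta z|\,\Delta\ge\rho\Delta$. Respond to both $x$ and $z$ at scale $\nu$. By (9), for small $c_2$ some new pair has value at least
$$c_1\sqrt{\rho\Delta}\,\min\{1,\rho\Delta/\nu^2\}\ge4\rho .$$
Estimating the new values to accuracy $c_1^2\varepsilon/(16d)$ finds a pair of value at least $2\rho$. After $\lceil\log_2d\rceil$ iterations, we hold a pair $(x_0,z_0)$ of value at least $c_1^2\Delta/16$.

**Finishing.** Estimate $x^\top\Theta z_0$ and $x_0^\top\Theta z$ to accuracy $\varepsilon$, uniformly on $K$ and $K'$. With KW designs this costs $\tilde O(\sigma^2d^2/\varepsilon^2+d^2)$ pulls.

If the estimate of $x_0^\top\Theta z_0$ is at most $3\varepsilon$, then $\Delta=O(\varepsilon)$, and we output zero. Otherwise $x_0^\top\Theta z_0\ge\max\{2\varepsilon,c_1^2\Delta/16\}$. Substituting the estimates into
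$$x^\top\Theta z=\frac{(x^\top\Theta z_0)(x_0^\top\Theta z)}{x_0^\top\Theta z_0}$$
then gives error $O(\varepsilon)$.

**Elimination.** Phase $k$ estimates the rewards on a union of blocks $\mathcal A_{k-1}$ to accuracy $\varepsilon_k=88^{-k}$, starting from $\mathcal A_0=\mathcal X\times\mathcal Z$. Once $\varepsilon_k\le1/T$, we play any surviving pair. Call a matrix *consistent* if it has rank at most one, has rewards in $[-1,1]$, and agrees with all estimates so far to their accuracies. We maintain, for the gap function of every consistent matrix,
$$\{\mathrm{gap}\le\varepsilon_k\}\subset\mathcal A_k\subset\{\mathrm{gap}\le88\varepsilon_k\}. \tag{10}$$

After phase $k$, pick a consistent matrix. Its reward is a product of a function of $x$ and a function of $z$. Write each factor as a convex combination of its two extreme values. Its gap then takes the form
$$\tilde g=\sum_{a,b\in\{0,1\}}g_{ab}\,s_a(x)\,t_b(z),$$
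where $g_{ab}\in[0,2]$ and $(s_0,s_1)$, $(t_0,t_1)$ are probability vectors.

Split each arm set into $O(\iota)$ cells on which every $s_a+\varepsilon_k$, respectively $t_b+\varepsilon_k$, varies by a factor of at most 2. The function $\sum g_{ab}(s_a+\varepsilon_k)(t_b+\varepsilon_k)$ lies between $\tilde g$ and $\tilde g+16\varepsilon_k$, and varies by a factor of at most 4 on each product cell. Let $\mathcal A_k$ be the union of the product cells that meet $\{\tilde g\le5\varepsilon_k\}$. Then $\tilde g\le84\varepsilon_k$ on $\mathcal A_k$, and so $\mathcal A_k\subset\mathcal A_{k-1}$ by the previous case of (10).

On $\mathcal A_{k-1}$, the gaps of any two consistent matrices differ by at most $4\varepsilon_k$. This proves (10).

Each phase has $O(\iota^2)$ blocks, and hence regret $\tilde O(\sigma^2d^{5/2}/\varepsilon_k+d^2)$. Use this bound for the phases with $\varepsilon_k\ge\varepsilon_*:=\sigma d^{5/4}/\sqrt T$. All other rounds contribute $O(\varepsilon_*T+1)$. ∎

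## H Proof of Theorem 5

Put $n=\lfloor d/4\rfloor$, $m=\sqrt n$, $\ell=\log T$ and $a=13\sqrt{\ell/n}$. Let $\mathsf g=N(0,I_n/n)$. We take $d_0$ large and $c$ small.

**The code.** There is a set $\mathcal C\subset\mathbb R^n$ of $\lceil e^m\rceil$ words, with squared norms in $[1/2,2]$, whose uniform law $\mathsf p$ satisfies
$$\mathsf p(S)\le2\mathsf g(S)+Cn^3e^{-m} \tag{11}$$
for every set $S$ defined by two polynomial inequalities of degree at most two.

To see this, sample the words independently from $\mathsf g$. The norm condition fails with probability at most $2|\mathcal C|e^{-\Omega(n)}$. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that $\mathsf p(S)-\mathsf g(S)\le t\sqrt{\mathsf p(S)}$ for all $S$ in a class, except with probability $4\mathcal Ne^{-|\mathcal C|t^2/4}$. Here $\mathcal N$ is the shatter coefficient on $2|\mathcal C|$ points. Our class has VC dimension $O(n^2)$, so $\log\mathcal N=O(n^2m)$. Taking $t^2=Cn^3e^{-m}$ gives (11).

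**Lemma 5.** *Let $u\sim\mathsf p$. In each of $T$ rounds, a learner picks $x_t\in\mathcal D:=\mathcal C\cup\{0,e_1,\dots,e_n\}$ and a scalar $b_t$, and sees $y_t=b_t\langle x_t,u\rangle+N(0,1)$. If always $\sum_tb_t^2\le nm/(1400\ell)$, then $\mathbb P(\max_t|\langle x_t,u\rangle|>a)\le1/10$.*

*Proof.* A martingale $Z$ with conditionally Gaussian increments and predictable variation $\langle Z\rangle$ satisfies the exponential maximal inequality
$$\mathbb P\big(\exists t:\ |Z_t|\ge s,\ \langle Z\rangle_t\le v\big)\le2e^{-s^2/(2v)}. \tag{12}$$

*A Gaussian prior.* First run the same learner with $u\sim\mathsf g$, and call the resulting law $\mathbb Q$. Put
$$V_t=\sum_{s\le t}b_s^2x_sx_s^\top,\qquad H_t=I-(I+V_t/n)^{-1}.$$
The matrices $H_t$ increase with $t$ and are determined before $y_t$ is seen. They satisfy $0\preceq H_t\preceq I$ and $\operatorname{tr}H_t\le m$. The posterior is $N(\bar u_t,(I-H_t)/n)$. For fixed $x$, the process $\langle x,\bar u_t\rangle$ is a martingale of the above kind, with variation $x^\top H_tx/n$.

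Call $x$ *heavy* once $x^\top H_tx>5m/n$. For a standard Gaussian $g$ and $H\succeq0$, Laurent and Massart (2000) show that
$$\mathbb P\big(g^\top Hg>\operatorname{tr}H+2\|H\|_F\sqrt m+2\|H\|m\big)\le e^{-m}.$$
So on every trajectory the heavy set has $\mathsf g$-measure at most $e^{-m}$. By (11), at most $Cn^3$ points of $\mathcal D$ ever become heavy.

By (12), except with probability $2|\mathcal D|e^{-5m/2}\le T^{-2}$, every $x\in\mathcal D$ satisfies $|\langle x,\bar u_t\rangle|\le5/\sqrt n$ as long as it is not heavy.

From the round in which $x$ becomes heavy, the remaining variation is at most $2/n$. Conditionally on reaching that round, the martingale moves by a further $4\sqrt{\ell/n}$ with probability at most $2T^{-4}$. Summing over $x$ multiplies this by the expected number of heavy points, which gives at most $Cn^3T^{-4}\le T^{-2}$.

Finally, $\langle x_t,u-\bar u_{t-1}\rangle$ is conditionally Gaussian with variance at most $2/n$. It exceeds $4\sqrt{\ell/n}$ in absolute value with probability at most $2T^{-4}$. Hence, for each $t$,
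$$\mathbb Q(|\langle x_t,u\rangle|>a)\le3T^{-2}. \tag{13}$$

*Changing the prior.* Define
$$\lambda_t(u)=\exp\sum_{s<t}\Big(b_s\langle x_s,u\rangle y_s-\tfrac12b_s^2\langle x_s,u\rangle^2\Big),\qquad p_t=\frac{\lambda_t}{\int\lambda_t\,d\mathsf g}.$$
Given $u$, the history up to the choice of $x_t$ has density $p_t(u)$ with respect to its marginal law under $\mathbb Q$. The function $\log p_t$ is quadratic in $u$. So (11) and (13) give
$$\begin{aligned}\mathbb P\big(|\langle x_t,u\rangle|>a,\ p_t(u)\le e^{m/2}\big)&\le\mathbb E_{\mathbb Q}\int_0^{e^{m/2}}\mathsf p\big(p_t>s,\ \langle x_t,\cdot\rangle^2>a^2\big)\,ds\\&\le6T^{-2}+Cn^3e^{-m/2}.\end{aligned}$$
The sum of these bounds over $t$ is at most $1/20$.

It remains to treat the case in which $p_t(u)>e^{m/2}$ at the first $t$ with $|\langle x_t,u\rangle|>a$. Given $u$, we have $\log\lambda_t(u)=Z_{t-1}+\langle Z\rangle_{t-1}/2$, where $Z$ sums the terms $b_s\langle x_s,u\rangle$ multiplied by the noise. At that first time,
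$$\langle Z\rangle_{t-1}\le a^2\sum_sb_s^2\le m/8 .$$
Jensen's inequality gives $\log\int\lambda_t\,d\mathsf g\ge-\operatorname{tr}V_t/(2n)\ge-m/16$. Thus $Z_{t-1}\ge m/4$ in this case. By (12), this has probability at most $2e^{-m/4}\le1/20$. ∎

**The instance for $r\ge2$.** Choose disjoint groups of coordinates: one coordinate $e_0$, a copy of $\mathbb R^n$ that carries the code, another $n$ coordinates, and a set $J$ of $r-2$ coordinates. Let $f$ be the unit vector with equal positive entries on the third group.

On each side, the arms are $(e_0+w)/2$ for $w\in\mathcal C$, together with one half of each coordinate vector. The latter give $\|\mathbf X^{-1}\|=\|\mathbf Z^{-1}\|=2$. Draw $u,v$ independently from $\mathsf p$, and let
$$\Theta=\tfrac12e_0e_0^\top+\tfrac12(f+\sqrt\epsilon\,u)(f+\sqrt\epsilon\,v)^\top-\tfrac12\sum_{j\in J}e_je_j^\top,\qquad\epsilon^2=\frac{n^{5/2}}{8400\,T\ell^2}.$$
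Then $1/T\le\epsilon\le1/100$, and $\Theta$ has exactly $r$ nonzero singular values, all in $[1/2,1]$.

Let $\bar x,\bar z\in\mathcal D$ be the components of $2x,2z$ in the code coordinates. Put $\alpha=\langle2x,f\rangle$ and $\beta=\langle2z,f\rangle$, both of which lie in $\{0,n^{-1/2}\}$. The mean reward is a known term plus
$$\tfrac18\big(\alpha+\sqrt\epsilon\langle\bar x,u\rangle\big)\big(\beta+\sqrt\epsilon\langle\bar z,v\rangle\big).$$
The optimal reward is at least $(1+\epsilon/4)/8$. Call a pull *costly* if one of its arms is orthogonal to $e_0$. A costly pull has gap at least $1/10$. Every other pull has $\alpha=\beta=0$ and mean $(1+\epsilon\langle\bar x,u\rangle\langle\bar z,v\rangle)/8$.

Modify the given algorithm so that it plays $(e_0/2,e_0/2)$ forever after $\lceil\epsilon T\rceil$ costly pulls. Condition on $v$. A learner as in Lemma 5 can simulate the modified algorithm by querying $\bar x_t$ with
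$$b_t=\tfrac{\sqrt\epsilon}8\big(\beta_t+\sqrt\epsilon\langle\bar z_t,v\rangle\big).$$
At the first $t$ with $|\langle\bar z_t,v\rangle|>a$, it instead queries $\bar x_t$ with $b_t=0$ and stops. Its budget is
$$\sum_tb_t^2\le\frac\epsilon{32}\Big(\frac{2\epsilon T}n+\epsilon Ta^2\Big)\le\frac{6\epsilon^2T\ell}n=\frac{nm}{1400\ell}.$$

By Lemma 5, the inequality $|\langle\bar x_t,u\rangle|\le a$ fails no later than its right-hand counterpart with probability at most $1/10$. The same holds with the sides exchanged. Hence both inequalities hold in all rounds with probability at least $4/5$.

On this event there are two cases. If the original algorithm makes at least $\epsilon T$ costly pulls, its regret is at least $\epsilon T/10$. Otherwise it agrees with the modified algorithm, and every pull has gap at least $\epsilon(1/4-a^2)/8\ge\epsilon/40$. In both cases the regret is at least
$$\epsilon T/40\ge c\,d^{5/4}\sqrt T/\log T .$$
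Since the probability is at least $4/5$ on average over $(u,v)$, it is at least $4/5$ for some fixed $(u,v)$.

**The instance for $r=1$.** Use the same arms and $\Theta=\frac\epsilon2uv^\top$. The mean reward is $\epsilon\langle\bar x,u\rangle\langle\bar z,v\rangle/8$, and the optimum is at least $\epsilon/32$. The argument above applies with $\alpha=\beta=0$ and with no pull counted as costly. ∎
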